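\documentclass[prl,twocolumn,amsmath,amssymb,floatfix]{revtex4}

\newcommand{\ND}{N_\mathrm{D}}
\newcommand{\Nmin}{N_\mathrm{D}^{\min}}
\newcommand{\Pd}{\Pi_\mathrm{des}}
\newcommand{\Pran}{\Pi_\mathrm{ran}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal placement limits the price of symmetry to two driver nodes\\ in generically weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear network whose nodes carry several types of individual dynamics is thought to be easiest to control at the global symmetry point, where all types have the same density. The argument for this concerns large networks with randomly scattered types. Here we ask how many driver nodes can be lost by insisting on equal densities, in particular when the types can be placed at will. For every directed network with generic link weights, the best placement at equal densities needs at most two more driver nodes than the best placement at any densities. The constant is sharp for any number of types from three on, and for two types the sharp constant is one. For undirected networks with generic weights nothing is lost, whether the placement is optimal or random. Directed networks with generic weights and random placement behave differently: the mean loss on $N$ nodes is at most $\sqrt N/2$, but with two types it can reach $N^{3/11-o(1)}$. If all link weights are identical, there are sparse directed networks that need one driver node at unequal densities of two types and a positive fraction of $N$ at equal densities.
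\end{abstract}

\maketitle

A dynamical system is controllable if suitable inputs can steer it between any two states in finite time. For the linear system $\dot{\mathbf x}=\Phi\mathbf x+B\mathbf u$ this is decided by Kalman's rank condition~\cite{Kalman}. Structural control theory~\cite{Lin} treats the nonzero entries of $\Phi$ as free parameters. It reduces the least number $\ND$ of independent inputs, customarily called the number of driver nodes, to a maximum matching problem~\cite{LSB}. This reduction has been used to relate $\ND$ to the degree distribution~\cite{LSB,MDB} and to lower $\ND$ by adding links~\cite{WNLG}. If every node has its own free self-loop, however, a single input always suffices~\cite{Cowan}.

Zhao, Wang, Liu and Slotine~\cite{ZWLS} studied the intermediate situation in which the nodes share a few types of individual dynamics. They scattered the types at random and found that exchanging two densities leaves $\ND$ unchanged. Arguing that the most common type determines $\ND$, they concluded that equal densities are optimal for any topology, a conclusion adopted in the review~\cite{LB}. They also proposed moving toward this global symmetry point as a design rule. A designer, though, decides where each type goes as well as how common it is, and then the argument no longer applies. A common type laid along one path needs one input, while a rare type placed on sources needs one input per node. Can a well-chosen uneven placement beat every even one, and by how much?

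We call the difference the price of symmetry. Our main result is that for generic link weights it is at most two driver nodes, whatever the size of the network and the number of types, and that two can be necessary. We then examine the roles of link direction, random placement and identical weights. Table~\ref{tab} collects the answers.\\

\begin{table}[b]
\caption{Worst-case price of symmetry for $k$ types on $N$ nodes. Lower bounds involving $N$ hold along sequences of networks. In the last row the example is directed for $\Pd$ and undirected for $\Pran$, and finitely many values of $w_1-w_2$ are excluded for each network.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcc}
Network and weights & $\Pd$ & $\Pran$\\ \hline
undirected, generic & $0$ & $0$\\
directed, generic, $k=2$ & $1$ & $N^{3/11-o(1)}$ to $\sqrt N/2$\\
directed, generic, $k\ge3$ & $2$ & at most $\sqrt N/2$\\
unit weights, $k=2$ & order $N$ & order $N$\\
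\end{tabular}
\end{ruledtabular}
\end{table}

We begin with first-order individual dynamics,
\begin{equation}
\dot{\mathbf x}=(\Lambda+A)\mathbf x+B\mathbf u=\Phi\mathbf x+B\mathbf u .
\label{eq:model}
\end{equation}
The coupling matrix $A$ has zero diagonal, and $a_{vu}$ is the weight of the link $u\to v$. There are $k\ge2$ types, with fixed distinct self-loop weights $w_1,\dots,w_k$. A \emph{placement} is a partition $(S_1,\dots,S_k)$ of the node set $V$, with empty classes allowed. The diagonal matrix $\Lambda$ has entry $w_i$ on $S_i$. As in Ref.~\cite{ZWLS}, one input may act on several nodes, so $\ND$ is the largest geometric multiplicity of an eigenvalue of $\Phi$~\cite{ECT}. A statement holds for \emph{generic} weights if, for each network and each choice of types, it holds outside a proper algebraic set of link weights. In an undirected network we require $a_{uv}=a_{vu}$.

The \emph{composition} of a placement is $\bn=(|S_1|,\dots,|S_k|)$. Let $\Nmin(\bn)$ and $\langle\ND\rangle_{\bn}$ be the minimum and the mean of $\ND$ over all placements of composition $\bn$. The symmetry point $\bn^*$ is a composition whose entries differ by at most one. The prices of symmetry for designed and for random placement are
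\begin{align}
\Pd&=\Nmin(\bn^*)-\min_{\bn}\Nmin(\bn),\\
\Pran&=\langle\ND\rangle_{\bn^*}-\min_{\bn}\langle\ND\rangle_{\bn}.
\end{align}
We write $\bn'\preceq\bn$ if $\bn'$ is majorized by $\bn$: for every $j$, the $j$ largest entries of $\bn'$ sum to no more than those of $\bn$. Thus $\bn'$ is the more even composition, and $\bn^*\preceq\bn$ for all $\bn$.

For $S\subseteq V$, consider families of node-disjoint directed paths and cycles that cover $S$. They may use nodes outside $S$, a single node counts as a path, and an undirected edge counts as two opposite links. Let $f(S)$ be the least number of paths in such a family. For generic weights,
\begin{equation}
\ND=\max\{1,f(S_1),\dots,f(S_k)\}.
\label{eq:formula}
\end{equation}
This is in substance the rank formula of Ref.~\cite{ZWLS} combined with the theory of mixed matrices~\cite{Murota}. We prove it, without any assumption of sparsity, in Sec.~1 of the Supplemental Material (SM).

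Our main result reads as follows. \emph{For every directed network with generic weights and all $\bn'\preceq\bn$,}
\begin{equation}
\Nmin(\bn')\le\Nmin(\bn)+
\begin{cases}1,&k=2,\\ 2,&k\ge3.\end{cases}
\label{eq:main}
\end{equation}
\emph{In particular $\Pd\le\min\{k-1,2\}$, and for every $k\ge2$ some network attains this value} (see SM Secs.~2 and 3). The proof is an algorithm. It turns any placement into one of any more even composition, using at most $2(k-1)$ maximum matchings, and raises $\ND$ by at most two.

The proof represents each type by a matching and trades nodes between two types along alternating paths and cycles. Folkman and Fulkerson used such exchanges to even out the sizes of matchings~\cite{FF}. We must control the number of nodes of each type as well, which forces us to stop partway around a cycle. That device is known from almost exact and budgeted matchings~\cite{Yuster,BBGS} (see also Ref.~\cite{BCS}), where only one matching is sought. Here $k$ matchings must together serve all nodes, and the losses from successive exchanges could add up. We prevent this by leaving the inherited loss of each exchange with a type that is never touched again.\\

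For undirected networks there is no loss, and this is true of the whole distribution of $\ND$. Let $\Pr_{\bn}$ refer to a uniformly random placement of composition $\bn$. \emph{For every undirected network with generic weights, all $\bn'\preceq\bn$ and all integers $m\ge1$,}
\begin{equation}
{\Pr}_{\bn'}(\ND\le m)\ \ge\ {\Pr}_{\bn}(\ND\le m)
\label{eq:undirected}
\end{equation}
(see SM Sec.~4). The minimum, the mean and every quantile of $\ND$ are therefore smallest at the symmetry point, at every finite size. The reason is that $f$ is now the nullity function of a matroid. The statement about the minimum then follows from a theorem of Dias da Silva~\cite{Dias}. For Eq.~(\ref{eq:undirected}) we use a recent inequality for partitions of a matroid~\cite{ACDEHW,CCLW}, which rests on the theory of Lorentzian polynomials~\cite{BH}.

One might expect from Eq.~(\ref{eq:main}) that random placement in directed networks also has a bounded price. It does not. \emph{For every directed network with generic weights and every $k$,}
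\begin{equation}
\Pran\le\tfrac12\sqrt N ,
\label{eq:upper}
\end{equation}
\emph{but for $k=2$ there is a sequence of such networks, with $N\to\infty$, for which}
\begin{equation}
\Pran\ge N^{3/11-o(1)}
\label{eq:lower}
\end{equation}
(see SM Sec.~5). Equation~(\ref{eq:upper}) confirms the prediction of Ref.~\cite{ZWLS} for the fraction $\ND/N$ in large networks. The mechanism behind Eq.~(\ref{eq:lower}) is that at the symmetry point either type may fluctuate upward and set the maximum in Eq.~(\ref{eq:formula}). We build a network in which this point is also a percolation threshold. A very small imbalance then creates long cycles for the minority type and removes it from the competition, at little cost to the majority. The exponent is $1/(1+2\nu)$, where $\nu=4/3$ is the correlation length exponent of site percolation on the triangular lattice.

Reference~\cite{ZWLS} reported preliminary evidence that identical link weights matter little in sparse networks, and left the general effect of dependent weights open. In the worst case they destroy the optimality of the symmetry point. Let $k=2$ and let every link have weight one. \emph{For every large $n$ there is a strongly connected directed network with $14n$ nodes, and in- and out-degrees at most four, such that}
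\begin{equation}
\Nmin(11n,3n)=1,\qquad \Nmin(7n,7n)\ge\frac{n}{1152},
\label{eq:unit}
\end{equation}
\emph{for all but finitely many values of $w_1-w_2$} (see SM Sec.~6). Cancellations among the weights leave each cell of this network two favorable states, and both are uneven. The cells are coupled like spins of a ferromagnet on an expander, so equal densities require a domain wall of extensive size. By Eqs.~(\ref{eq:formula}) and (\ref{eq:main}), a generic perturbation of the weights, however small, brings $\Nmin(7n,7n)$ down to at most two.

For random placement a simple undirected example suffices. \emph{Take $n$ triangles sharing one node, with unit weights and $|w_1-w_2|\ne2$. If type 1 has limiting density $\rho$, then}
\begin{equation}
\frac{\langle\ND\rangle}{n}\to\max\{\rho^2,\,2\rho(1-\rho),\,(1-\rho)^2\}
\label{eq:dimer}
\end{equation}
\emph{as $n\to\infty$} (see SM Sec.~6). The curve is symmetric, but $\rho=1/2$ is a local maximum and the minima lie at $\rho=1/3$ and $2/3$. Hence $\Pran\ge(1/36-o(1))N$.\\

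The results for generic weights extend to higher-order individual dynamics coupled through one input and one output. Let a node $v$ of type $i$ obey
\begin{equation}
\dot{\mathbf x}_v=F_i\mathbf x_v+\mathbf b_i\sum_u a_{vu}y_u,\qquad y_v=\mathbf c_i^{\mathrm T}\mathbf x_v ,
\label{eq:units}
\end{equation}
with external inputs allowed on any state variable. Put $p_i(z)=\det(zI-F_i)$ and $q_i(z)=\mathbf c_i^{\mathrm T}\,\mathrm{adj}(zI-F_i)\,\mathbf b_i$. \emph{If the $p_i$ are pairwise coprime and each is coprime to every $q_j$, then Eqs.~(\ref{eq:formula})--(\ref{eq:lower}) hold unchanged, and so does the sharpness of Eq.~(\ref{eq:main}).} The orders of the types may differ, and $N$ still counts nodes. Indeed, SM Sec.~1 proves Eq.~(\ref{eq:formula}) in this generality, and SM Secs.~2--5 use nothing else about the dynamics.

In summary, a designer of a generically weighted network may use the available types in equal numbers and lose at most two driver nodes, provided the types are placed well. If the network is undirected, equal numbers are exactly optimal, even for random placement. With directed links and random placement the loss can grow as a power of $N$, and with identical weights it can be proportional to $N$.

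Several questions remain. We have not determined the true worst-case exponent between $3/11$ and $1/2$ in Eqs.~(\ref{eq:upper}) and (\ref{eq:lower}). We do not know whether $\Pd$ can be of order $N$ in an undirected network with identical weights. Finally, our examples are built for the purpose, and it would be useful to learn whether real networks with repeated weights also favor unequal densities.

\onecolumngrid
\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{1. Driver nodes, path covers and matchings}

Form a bipartite graph with vertices $v^+$ and $v^-$ for each $v\in V$. It has an edge $u^+v^-$ for each link $u\to v$, and an edge $v^+v^-$, the \emph{loop} of $v$, for each node. A matching \emph{serves} $S$ if it contains no loop of a node of $S$. Read in the network, a matching $M$ partitions $V$ into loops, cycles and exactly $N-|M|$ paths. Conversely, a family of disjoint paths and cycles gives such a partition once loops are added at the uncovered nodes. Hence
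\begin{equation}
f(S)=N-\max\{|M|: M\text{ serves }S\}.
\label{eq:matching}
\end{equation}
By its definition, $f$ is additive over connected components and satisfies $f(S)\le f(S\cup\{v\})\le f(S)+1$.

We prove Eq.~(\ref{eq:formula}) for the units of Eq.~(\ref{eq:units}). First-order dynamics is the case $p_i=z-w_i$, $q_i=1$. Let $P(z)$ and $Q(z)$ be the $N\times N$ diagonal matrices with entries $p_i(z)$ and $q_i(z)$ on $S_i$.

The signed maximal minors of $[\lambda I-F_i,\,-\mathbf b_i]$ form the vector $(\mathrm{adj}(\lambda I-F_i)\mathbf b_i,\;p_i(\lambda))$. It is nonzero because $p_i$ and $q_i$ are coprime, so it spans the kernel of that matrix. In an eigenvector of $\Phi$, the state of each node $v\in S_i$ is therefore described by one scalar $s_v$, with total input $p_i(\lambda)s_v$ and output $q_i(\lambda)s_v$. This gives the first of the identities
\[
\dim\ker(\lambda I-\Phi)=\dim\ker\big(P(\lambda)-AQ(\lambda)\big),\qquad
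\chi:=\det(zI-\Phi)=\det\big(P(z)-AQ(z)\big).
\]
The second follows from $\det(I-XY)=\det(I-YX)$.

\subsection*{1.1 Eigenvalues of the dynamic units}

Let $p_i(\lambda)=0$ and $S=S_i$. The geometric multiplicity of $\lambda$ is the nullity of $D-A$, where $D=P(\lambda)Q(\lambda)^{-1}$ is diagonal and vanishes exactly on $S$. A nonzero minor requires a matching of the same size that serves $S$, so the nullity is at least $f(S)$ for any weights. In a directed network, different matchings in one minor give different monomials in the weights. The generic nullity is therefore $f(S)$.

In an undirected network, let $r(S)$ be the largest size of a set $J\subseteq S$ admitting an injection $\phi:J\to V$ that sends each node to a neighbor. A matching that serves $S$ covers at most $r(S)$ of the vertices $v^+$ with $v\in S$. Thus $f(S)\ge|S|-r(S)$.

Take a largest such $J$. The links $v\to\phi(v)$ form disjoint cycles and paths, and each path ends outside $J$. Keep every second edge of each path, starting with the first. We obtain a family $\mathcal C$ of disjoint edges and cycles of length at least three that covers $J$. Consider the principal minor of $D-A$ on the nodes of $\mathcal C$ together with $V\setminus S$. The monomial with $a_e^2$ for each single edge of $\mathcal C$ and $a_e$ for each cycle edge arises only from the orientations of $\mathcal C$. These have the same sign, and the remaining factors are nonzero entries of $D$. So the minor is nonzero, and the generic nullity is at most $|S|-r(S)$. It therefore equals
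\begin{equation}
f(S)=|S|-r(S).
\label{eq:nullity}
\end{equation}

\subsection*{1.2 All other eigenvalues are simple}

The polynomial $\chi$ is monic in $z$. We claim that no irreducible factor $\pi$ that involves the weights is repeated. In the directed case this holds because $\chi$ has degree at most one in each weight.

In the undirected case $\chi$ has degree at most two in each weight. If $\pi^2$ divides $\chi$, then $\pi$ has degree at most one in each. Choose a minimal nonempty edge set $H$ such that $a^H=\prod_{e\in H}a_e$ occurs in $\pi$, and set the other weights to zero. Then $\chi$ becomes $\kappa(z)\,(\pi_0(z)+\pi_1(z)a^H)^2$, with $\kappa,\pi_0,\pi_1$ nonzero. So both $a^H$ and $(a^H)^2$ occur in the expansion of the determinant. The first makes $H$ a union of cycles of length at least three, and the second makes it a set of disjoint edges. This contradiction proves the claim.

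Hence $\chi=\chi_0\chi_1$, where $\chi_0$ is free of the weights and $\chi_1$ is squarefree. Setting $A=0$ shows that $\chi_0$ divides $\det P$. The discriminant of $\chi_1$ in $z$ is a nonzero polynomial in the weights. For generic weights, every eigenvalue that is not a root of some $p_i$ is therefore simple. Since $\ND\ge1$, Eq.~(\ref{eq:formula}) follows. There are finitely many placements, so it holds for all of them at once.

\section*{2. Rebalancing a placement}

\subsection*{2.1 Exchange between two types}

\noindent\textbf{Lemma.} \emph{Let $S,T\subseteq V$ be disjoint, with $f(S)\le m+\epsilon$ and $f(T)\le m$, where $m$ is an integer and $\epsilon\in\{0,1\}$. For every integer $s$ between $|S|$ and $|T|$ there is a partition $(S',T')$ of $S\cup T$ with}
\[
|S'|=s,\qquad f(S')\le m+\epsilon+1,\qquad f(T')\le m+1 .
\]

\noindent\emph{Proof.} Since $f\le N$, we may assume $m<N$. By Eq.~(\ref{eq:matching}), deleting edges if necessary, there are matchings $M$ serving $S$ and $M'$ serving $T$ with $|M|=N-m-\epsilon$ and $|M'|=N-m$. Their symmetric difference $M\triangle M'$ consists of alternating paths and cycles.

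We list its edges $e_1,\dots,e_t$ by walking along one component after another. First come the components with an even number of edges, each started at an edge of $M'$. Among the odd paths, those with both end edges in $M'$ outnumber those with both end edges in $M$ by $\epsilon$. We list the two kinds alternately, starting with the former. Then $e_j\in M'$ for odd $j$ and $e_j\in M$ for even $j$. For $0\le j\le t$ put
\[
X_j=M\triangle\{e_1,\dots,e_j\},\qquad Y_j=M'\triangle\{e_1,\dots,e_j\}.
\]

Two edges with a common vertex can lie together in $X_j$, or together in $Y_j$, only if both are listed and exactly one is among $e_1,\dots,e_j$. There are at most two such pairs. One is $\{e_j,e_{j+1}\}$, which lies in $X_j$ for odd $j$ and in $Y_j$ for even $j$. The other consists of the first and last edges of a partly switched cycle, and it lies in $X_j$.

If $j$ is even, then $|X_j|=|M|$ and $|Y_j|=|M'|$, and deleting at most one edge from each leaves two matchings. If $j$ is odd, then $Y_j$ is a matching of size $|M'|-1$, while $|X_j|=|M|+1$ and at most two deletions are needed. In both cases $X_j$ contains a matching of size at least $|M|-1$, and $Y_j$ contains one of size at least $|M'|-1$.

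Obtain $(S^j,T^j)$ from $(S,T)$ by moving to the other class each node of $S\cup T$ whose loop is among $e_1,\dots,e_j$. An unmoved node of $S$ has its loop outside $M$ and unswitched. A moved node of $T$ has its loop in $M\setminus M'$ and switched. So $X_j$ contains no loop of $S^j$, and likewise $Y_j$ contains no loop of $T^j$. Hence $f(S^j)\le m+\epsilon+1$ and $f(T^j)\le m+1$ for all $j$.

No node of $S\cup T$ has its loop in $M\cap M'$. The nodes still unmoved at $j=t$ therefore have their loops in neither $X_t=M'$ nor $Y_t=M$. Move them to the other class one at a time, which preserves both bounds. Over the whole process the first class changes from $S$ to $T$ by at most one node per step. At some step it has size $s$. \hfill$\square$

\subsection*{2.2 Proof of Eq.~(\ref{eq:main})}

By Eq.~(\ref{eq:formula}), relabeling the types does not change $\ND$. We may therefore sort both $\bn$ and $\bn'$ in nonincreasing order. Start from a placement of composition $\bn$ with $\ND=m$, so that $f(S_l)\le m$ for all $l$. Write $s_l$ for the current size of class $l$, and call $l$ \emph{finished} if $s_l=n'_l$. We maintain the inequalities $\sum_{l\le h}s_l\ge\sum_{l\le h}n'_l$ for all $h$.

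While some index is unfinished, let $i$ be the least index with $s_i>n'_i$ and $j$ the least with $s_j<n'_j$. The inequalities give $i<j$, so
\[
s_i>n'_i\ge n'_j>s_j .
\]
One step replaces $(s_i,s_j)$ by $(s_i-\delta,s_j+\delta)$, where $\delta=\min\{s_i-n'_i,\,n'_j-s_j\}$. Both new sizes lie between the old ones. The partial sums with $h\ge j$ do not change, and $s_l\ge n'_l$ still holds for $l<j$, so the inequalities persist. At least one of $i,j$ becomes finished. If the other does not, it is selected again in the next step.

We carry out the steps so that two conditions hold before each of them:
\begin{itemize}
\item[(a)] every finished class has $f\le m+2$;
\item[(b)] every unfinished class has $f\le m$, except that one of the two selected classes may have $f=m+1$.
\end{itemize}
Both hold at the start. If there is an exceptional class in (b), call it $S$ and take $\epsilon=1$. Otherwise let $S$ be either selected class and take $\epsilon=0$. Let $T$ be the other selected class. Choose an index $l\in\{i,j\}$ that this step finishes, and apply the Lemma with $s=n'_l$. Give $S'$ the label $l$ and $T'$ the other label, whichever label $S$ had before. Then $S'$ satisfies (a). The class $T'$ has $f\le m+1$, and it is either finished or selected again. So (a) and (b) persist.

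After at most $k-1$ steps the composition is $\bn'$, and $\ND\le m+2$. For $k=2$ there is at most one step, with $\epsilon=0$, so $\ND\le m+1$. Taking $m=\Nmin(\bn)$ proves Eq.~(\ref{eq:main}).

\section*{3. Networks that attain the bound}

For $k=2$, take a directed path on three nodes and one isolated node. Giving each component its own type yields $\ND=1$. In composition $(2,2)$ one type meets both components, so $\ND\ge2$. Thus $\Pd=1$.

Let $k\ge3$ and $L=12k$. A \emph{wheel} has hubs $h_t$, $t\in\mathbb Z_L$. For each $t$ it has $k-1$ \emph{relays} $x$ with links $h_t\to x\to h_{t+1}$. It also has a \emph{petal} at each hub, which is a directed path on $\ell$ new nodes with a link from $h_t$ to its first node and a link from its last node to $h_t$. Let $S$ be a subset of a wheel that contains $\varrho$ relays and meets $\tau$ petals. Then
\begin{equation}
\varrho+\tau\le L+f(S),\qquad\text{and}\qquad f(S)\ge1\ \text{ if }\varrho,\tau\ge1 .
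\label{eq:wheel}
\end{equation}
For the first inequality, take an optimal covering family. Follow it forward from each of the $\varrho$ relays, and from one node of $S$ in each of the $\tau$ petals, until it enters a hub or ends. These walks stop at distinct hubs or at distinct ends of paths. For the second, a cycle through a relay passes through all hubs and no petal, while a cycle through a petal needs a hub. So disjoint cycles alone cannot cover $S$.

Our network consists of $k$ isolated nodes, a wheel with $\ell=3L$ and a wheel with $\ell=(2k-3)L$. It has $N/k=2L^2+2L+1$. Give type 1 to all hubs and petals. Give each other type one relay between every two consecutive hubs, and give each type one isolated node. Cycles then cover each type inside the wheels, so $\ND=1$.

Suppose that a placement of composition $\bn^*$ has $\ND\le2$. If some type has no relay in one of the wheels, the other $k-1$ types hold all of its $(k-1)L$ relays. By Eq.~(\ref{eq:wheel}) they meet at most $2(k-1)$ of its petals in total. The remaining type then has at least $3L(L-2k)=5L^2/2>N/k$ nodes, which is impossible. So every type has a relay in each wheel, and a wheel contributes at least one to $f(S_i)$ whenever $S_i$ meets one of its petals.

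The first wheel has $3L^2>N/k$ petal nodes, so at least two types meet its petals. The second has $(2k-3)L^2>(k-2)N/k$ petal nodes, so at least $k-1$ types meet its petals. Counting the isolated nodes as well,
\[
\sum_i f(S_i)\ge 2+(k-1)+k=2k+1 .
\]
This contradicts $\ND\le2$. With Eq.~(\ref{eq:main}) we get $\Nmin(\bn^*)=3$ and $\Pd=2$.

\section*{4. Undirected networks}

We use the following result (Corollary 1.7 of Ref.~\cite{ACDEHW}; see also Ref.~\cite{CCLW}). For a matroid on $t$ elements, let $C(a)$ be the number of $a$-element independent sets whose complement is also independent. Then $C(a)/\binom ta$ is nondecreasing for $0\le a\le t/2$.

The function $r$ of Sec.~1.1 is the rank function of a transversal matroid on $V$. Fix $m\ge1$. By Eq.~(\ref{eq:nullity}), $f(S)\le m$ holds exactly when $S$ is the union of an independent set and at most $m$ further nodes. By the matroid union theorem~\cite{Oxley}, these are the independent sets of a matroid $\mathcal M_m$. By Eq.~(\ref{eq:formula}), $\ND\le m$ holds exactly when every class is independent in $\mathcal M_m$.

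If $\bn'\preceq\bn$, then $\bn'$ is reached from $\bn$ by permutations and by moves $(n_i,n_j)\to(n_i-1,n_j+1)$ with $n_i\ge n_j+2$. Permutations do not change the law of $\ND$. A move does not change the joint law of the other $k-2$ classes, so we condition on them. If one of them is dependent, the conditional probability of $\ND\le m$ is zero before and after the move. Otherwise, restrict $\mathcal M_m$ to the remaining $t=n_i+n_j$ nodes. The conditional probability changes from $C(n_j)/\binom t{n_j}$ to $C(n_j+1)/\binom t{n_j+1}$. It does not decrease, because $n_j+1\le t/2$. This proves Eq.~(\ref{eq:undirected}).

\section*{5. Random placement in directed networks}

\subsection*{5.1 Proof of Eq.~(\ref{eq:upper})}

Let $\bar f(s)$ be the mean of $f$ over sets of size $s$. It is nondecreasing in $s$. Put $f^*=\max\{1,\bar f(\lceil N/k\rceil)\}$. Every composition has an entry of at least $\lceil N/k\rceil$, so $\langle\ND\rangle_{\bn}\ge f^*$ for all $\bn$.

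Reveal the elements of a random set $S$ of size $s$ one at a time. Two possible values of the next element can be coupled by a transposition, so that the final sets differ by at most one replacement. A replacement changes $f$ by at most one. Each increment of the Doob martingale of $f(S)$ thus lies, conditionally, in an interval of length one, and $\mathrm{Var}\,f(S)\le s/4$. At the symmetry point,
\[
\ND\le f^*+\Big[\sum_i\big(f(S_i)-\bar f(n_i^*)\big)^2\Big]^{1/2}.
\]
Jensen's inequality now gives $\langle\ND\rangle_{\bn^*}\le f^*+\sqrt N/2$.

\subsection*{5.2 Proof of Eq.~(\ref{eq:lower})}

Let each site of an $s\times s$ rhombus of the triangular lattice be open independently with probability $p$. Let $\theta_s(p)$ be the probability of an open crossing from left to right. For fixed $\delta\in(0,1/2)$, it is known~\cite{Kesten,SW,Nolin} that
\[
\xi_\delta(p):=\min\{s:\theta_s(p)\ge1-\delta\}=(p-\tfrac12)^{-4/3+o(1)}\qquad\text{as }p\downarrow\tfrac12
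\]
(see Secs.~3.1, 7.1 and 7.3 of Ref.~\cite{Nolin}). Let $L$ be large and even. Put $\varepsilon=1/(10L)$, $\eta=L^{-3/2}$ and $s=\xi_{1/100}(\frac12+\frac\varepsilon2)=L^{4/3+o(1)}$. Since $\xi_{1/4}(\frac12+\eta)=L^{2+o(1)}>s$, we have
\begin{equation}
\theta_s(\tfrac12+\eta)<\tfrac34,\qquad \theta_s(\tfrac12+\tfrac\varepsilon2)\ge0.99 .
\label{eq:cross}
\end{equation}

\emph{The network.} A \emph{gate} contains a root and $30$ rhombi of side $s$, in which adjacent sites are linked in both directions. The root links to every site on the left side of the first rhombus. Every site on the right side of a rhombus links to every site on the left side of the next, or to the root in the case of the last rhombus. Each site also has a private \emph{pendant} node, linked to it in both directions. We call the gate \emph{open for $S$} if each rhombus has a left--right crossing by sites whose pendants are not in $S$.

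A gate contributes one to $f(S)$ if its root is in $S$ and it is not open for $S$. Otherwise it contributes zero. Indeed, the two-node cycles formed by sites and their pendants cover everything but the root. A cycle through the root crosses every rhombus, and no cycle disjoint from it can cover the pendant of one of its sites. Conversely, in an open gate the crossings form a cycle through the root, and two-node cycles cover the rest of $S$.

The network consists of $100L$ gates and $L^2-100L$ isolated nodes. Thus $N=L^2+6000Ls^2=L^{11/3+o(1)}$. Let $X$ count the nodes of type 1 among the $L^2$ roots and isolated nodes. Let $R_i$ count the gates that have their root in $S_i$ and are open for $S_i$. Then
\[
f(S_1)=X-R_1,\qquad f(S_2)=L^2-X-R_2 .
\]
To sample a placement, give the nodes independent uniform marks in $[0,1]$ and let $S_1$ consist of the $n_1=\rho N$ nodes with the smallest marks. Let $\mathcal E$ be the event that all marks below $\rho-\eta$ belong to $S_1$ and all marks above $\rho+\eta$ belong to $S_2$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2e^{-2N\eta^2}=o(1/N)$. Its failure thus contributes $o(1)$ to each mean below.

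\emph{Equal densities.} For $\rho=1/2$, Eq.~(\ref{eq:cross}) gives $\Ex(R_1+R_2)\le200L(3/4)^{30}+o(1)<0.04L$. The hypergeometric variable $X$ is asymptotically normal with variance $(1+o(1))L^2/4$. Hence $\Ex|X-L^2/2|=(1+o(1))L/\sqrt{2\pi}>0.39L$. Since $\ND\ge L^2/2+|X-L^2/2|-R_1-R_2$,
\[
\langle\ND\rangle_{\bn^*}\ge L^2/2+0.35L .
\]

\emph{Unequal densities.} Let $n_1=\lceil(\frac12+\varepsilon)N\rceil$. Let $R$ count the gates whose root has a mark above $\rho+\eta$ and whose rhombi are all crossed by sites with pendant marks below $\rho-\eta$. Then $R\le R_2$ on $\mathcal E$. The variable $R$ is binomial with $100L$ trials. By Eq.~(\ref{eq:cross}), its success probability is at least $(\frac12-o(1))\,0.99^{30}>\frac13$.

Put $Z=L^2-2X-R$. On $\mathcal E$ we have $\ND\le1+X+\max\{Z,0\}$. Moreover $\Ex Z\le-33L$ and $\mathrm{Var}\,Z\le8\,\mathrm{Var}\,X+2\,\mathrm{Var}\,R\le3L^2$. The inequality $\max\{Z,0\}\le(Z-\Ex Z)^2/(4|\Ex Z|)$ gives $\Ex\max\{Z,0\}\le L/44$. Finally $\Ex X\le L^2/2+L/10+1$, so for large $L$
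\[
\langle\ND\rangle_{\bn}\le L^2/2+0.15L .
\]
Therefore $\Pran\ge L/5=N^{3/11-o(1)}$.

\section*{6. Identical link weights}

\subsection*{6.1 The network of Eq.~(\ref{eq:unit})}

For permutations $\sigma,\tau$ of $\mathbb Z_n$, let $\Gamma$ be the 4-regular multigraph with edges $\{g,\sigma(g)\}$ and $\{g,\tau(g)\}$ for $g\in\mathbb Z_n$. By Friedman's theorem~\cite{Friedman}, for random $\sigma,\tau$ its second eigenvalue is at most $2\sqrt3+o(1)<7/2$ with probability tending to one. Fix such a pair. By the standard spectral bound on edge expansion, every vertex set $U$ with $|U|\le n/2$ has at least $|U|/4$ edges leaving it.

Each $g\in\mathbb Z_n$ labels a \emph{cell} with three hubs $h_{3g},h_{3g+1},h_{3g+2}$, indexed modulo $3n$, and six relays. The relay $\alpha_g$ is a directed path on six nodes, and the other five are single nodes. A cell thus has $14$ nodes. The first node of each relay receives links from the hubs of its cell marked by its input vector. The last node sends one link to its output hub:
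\[
\begin{array}{l|cccccc}
\text{relay}&\beta_g&\gamma'_g&\beta'_g&\alpha_g&\gamma_g&\alpha'_g\\ \hline
\text{input vector}&(1,0,0)&(0,1,0)&(0,0,1)&(1,1,0)&(1,1,1)&(0,1,1)\\
\text{output hub}&h_{3g+1}&h_{3g+2}&h_{3g+3}&h_{3\sigma(g)+1}&h_{3g+2}&h_{3\tau(g)+3}
\end{array}
\]
The relays $\beta,\gamma',\beta'$ and the hubs form one directed ring, and we call these relays \emph{ring relays}. Each hub is fed by one ring relay and one other relay. The network is strongly connected, and its in- and out-degrees are at most four.

The six input vectors represent the edges of the complete graph $K_4$. Its three pairs of opposite edges are a classical obstruction to partitioning two matroids into common bases~\cite{DM}; see Ref.~\cite{BS} for the hardness of that problem. We need only that the following triples are linearly dependent:
\begin{equation}
\{\gamma',\alpha,\beta\},\quad\{\gamma',\alpha',\beta'\},\quad\{\gamma,\alpha,\beta'\},\quad\{\gamma,\alpha',\beta\}.
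\label{eq:triples}
\end{equation}

\subsection*{6.2 One driver node at unequal densities}

Give type 2 to the $3n$ ring relays and type 1 to the other $11n$ nodes. Put $u=z-w_1$ and $v=z-w_2$, and split $A$ into blocks by type. The characteristic polynomial is
\[
\Psi(u,v)=\det\begin{pmatrix}uI-A_{11}&-A_{12}\\-A_{21}&vI\end{pmatrix}.
\]
We show that $\Psi$ is squarefree when $u$ and $v$ are regarded as independent variables.

Consider a null vector of this matrix with $v=0$ and $u\neq0$. The rows of the ring relays force it to vanish on the hubs. The rows of the other relays then force it to vanish on those relays, and the rows of the hubs force it to vanish on the ring relays. Thus $\Psi(u,0)\ne0$.

Now let $u=0$ and $v\ne0$. The input vectors of $\alpha,\gamma,\alpha'$ are independent, so the rows of their first nodes force a null vector to vanish on the hubs. It then vanishes on the ring relays, and by the rows of the hubs on the last nodes of the other relays. The remaining rows of $\alpha_g$ force it to vanish on the rest of $\alpha_g$. Thus $\Psi(0,v)\ne0$. Together, the two cases show that $\Psi$ has no nonconstant factor in $u$ alone.

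For large $|u|$,
\[
\Psi(u,v)=\det(uI-A_{11})\,\det\big(vI-A_{21}(uI-A_{11})^{-1}A_{12}\big).
\]
As $u\to\infty$, the matrix $uA_{21}(uI-A_{11})^{-1}A_{12}$ tends to $A_{21}A_{12}$. This is the cyclic shift of the ring relays, and its eigenvalues are distinct. So $\Psi$ has distinct roots in $v$ for all large $|u|$, and no factor involving $v$ is repeated.

It follows that $\Psi(u,u+t)$ is squarefree, and it is monic in $u$. Its discriminant in $u$ is therefore a nonzero polynomial in $t=w_1-w_2$. For all but finitely many $t$, the eigenvalues of $\Phi$ are simple and $\ND=1$. By Sec.~1.1 this also gives $f(S_1)=f(S_2)=0$, so the same placement has $\ND=1$ for generic weights.

\subsection*{6.3 Many driver nodes at equal densities}

Take any $w_1\ne w_2$ and any placement of composition $(7n,7n)$, and put $m=\ND$. Say that a relay \emph{carries} type $i$ if at least one of its nodes has type $i$. At such a node the diagonal of $\Phi-w_iI$ vanishes. Eliminating backward along the relay from that node expresses the input vector as a combination of the relay's rows in $\Phi-w_iI$. Eliminating forward expresses the unit vector of the output hub as a combination of the relay's columns.

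Call a cell \emph{defective} if, for some $i$, the input vectors of its relays carrying type $i$ are dependent. This yields a nonzero left null vector of $\Phi-w_iI$ supported on the cell. Call a hub \emph{defective} if the two relays feeding it carry a common type $i$. This yields a nonzero right null vector supported on those two relays. In each case different defects have disjoint supports. Both nullities are at most $m$, so there are at most $2m$ defective cells and at most $2m$ defective hubs.

Call cell $g$ \emph{good} if neither the cell nor the hub $h_{3g+2}$ is defective. All but at most $4m$ cells are good. In a good cell each type is carried by at most three relays. Hence each relay carries exactly one type, and the two types form independent triples that separate $\gamma$ from $\gamma'$. By Eq.~(\ref{eq:triples}), $\alpha$ and $\alpha'$ must have one type, and $\beta$ and $\beta'$ the other. Call the type of $\alpha_g$ the \emph{spin} of the cell. A good cell has at least eight nodes of that type, so at most $7n/8$ good cells share a spin.

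We may assume $m\le n/64$, as otherwise the bound holds. Then at least $15n/16$ cells are good, and the set $U$ of good cells with the rarer spin satisfies $n/16\le|U|\le n/2$. So at least $n/64$ edges of $\Gamma$ leave $U$. At most $16m$ of them end in cells that are not good. Each of the others joins good cells of opposite spin. If it is the edge $\{g,\sigma(g)\}$, then $\alpha_g$ and $\beta_{\sigma(g)}$ have the same type, so $h_{3\sigma(g)+1}$ is defective. If it is $\{g,\tau(g)\}$, then likewise $h_{3\tau(g)+3}$ is defective. Distinct edges give distinct hubs. Therefore $18m\ge n/64$, which completes the proof of Eq.~(\ref{eq:unit}).

\subsection*{6.4 Proof of Eq.~(\ref{eq:dimer})}

By interlacing, deleting the common node of the triangles changes each eigenvalue multiplicity by at most one. What remains is $n$ disjoint edges. According to the types of its ends, an edge has eigenvalues
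\[
w_1\pm1,\qquad \frac{w_1+w_2}{2}\pm\sqrt{1+\frac{(w_1-w_2)^2}{4}},\qquad\text{or}\qquad w_2\pm1 .
\]
These six numbers are distinct when $|w_1-w_2|\notin\{0,2\}$. So $\ND$ is within one of the number of edges of the most frequent kind. The fractions of the three kinds converge in probability to $\rho^2$, $2\rho(1-\rho)$ and $(1-\rho)^2$, which gives Eq.~(\ref{eq:dimer}). The limit is $1/2$ at $\rho=1/2$ and $4/9$ at $\rho=2/3$. Since $N=2n+1$, we obtain $\Pran\ge(1/36-o(1))N$.

\end{document}
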